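# Near-Perfect Static Hedges for Barrier Options in Correlated Heston-Type Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider hedging a barrier option with finitely many vanilla options that are bought at the start and sold, at model prices, when the barrier is reached. Interest rates are zero and barriers are constant. In the Heston model with any correlation in $(-1,1)$ and a bounded, non-degenerate, Lipschitz local volatility factor, we prove that single and double barrier options can be super- and sub-replicated in this way at costs arbitrarily close to the model price. Their indifference price, when defined, is then the same under all convex risk measures. We also obtain approximate replication with any number of volatility factors, under moment and observability conditions, provided that the term structure of volatility is $C^\infty$ on no interval. Under this proviso, a single hedge serves a whole compact set of Heston parameters. We give no bound on the number or size of the positions.

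## 1 Introduction

The seller of an exotic option $G^e$, who trades a stock $S$ continuously and vanilla options $G=(G_1,\dots,G_n)$ only at the outset, faces the problem

$$\inf_{\theta,\lambda}\ \rho\left(\int_0^T\theta\,\mathrm dS+\lambda\cdot(G-g)-G^e\right).\tag{1.1}$$

Here $g$ is the vector of option prices and $\rho$ is a convex risk measure. İlhan, Jonsson & Sircar [13] gave conditions for existence and uniqueness of the optimal $\lambda$. The motivating case is a barrier option under stochastic volatility [14], where a risk measure is needed because volatility risk is expected to survive the hedge.

We ask how much of this risk must survive when all strikes and maturities are on offer. The answer depends on one convention. In (1.1) the options are held until they mature, and in the Heston model a positive error then remains. In the static hedges of Bowie & Carr [4], the options are sold when the barrier is reached. We show that in the Heston model this one sale makes the error arbitrarily small, whatever the correlation, and with no dynamic trading.

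### Static Hedging of Barrier Options

Static replication by vanilla options is known in two main situations. In the first, the smile has a symmetry, which in stochastic volatility models essentially means zero correlation [4, 5, 6]. In the second, the stock is a one-dimensional Markov process, possibly run on an independent clock [2, 7, 8]. With correlated volatility, the value of the hedge at the barrier depends on a volatility level that is unknown when the hedge is bought.

Fink [10] and Nalholm & Poulsen [17] use extra strikes to match finitely many volatility levels. Maruhn & Sachs [16] compute the cheapest super-hedge from a given finite set of options, also under parameter uncertainty. The iterated hedges of [1] apply to multi-dimensional diffusions, but use claims on the whole state vector. We know of no earlier proof that vanilla options can drive the error to zero in the correlated Heston model.

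The proofs rest on a dual statement: prices of options struck beyond the barrier determine the *joint law of the hitting time and the volatility factors at that time*.

In Section 2, we formulate the problem. Section 3 proves that there is no gap between the static super- and sub-replication prices in the Heston model with a local volatility factor. Section 4 treats observable factor models with a nowhere smooth term structure, including multi-factor Heston models, Bergomi models (for lower barriers), and Heston models with uncertain parameters. Section 5 returns to convex risk measures, and Section 6 lists what remains open.

## 2 Problem Formulation & Reduction

Interest rates are zero. We fix a horizon $T$ and barriers $0\le l<S_0<r\le\infty$, where $l=0$ or $r=\infty$ means that the barrier is absent. We write

$$\partial=\{l,r\}\cap(0,\infty),\qquad D=(0,l)\cup(r,\infty),$$

and suppose that $\partial$ is not empty.

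### 2.1 The Market

The volatility factors $Y$ take values in a closed set $E\subset\mathbb R^d$. For $z=(t,s,y)\in[0,T]\times(0,\infty)\times E$, the pricing measure $Q_z$ is a law on continuous paths $(S,Y)$ that equal $(s,y)$ on $[0,t]$. Its expectation is $\mathbb E_z$. We drop the subscript when $z=(0,S_0,Y_0)$.

**Assumption 2.1.** The family $(Q_z)$ is strong Markov and weakly continuous in $z$. Under each $Q_z$, $S$ is a positive local martingale whose quadratic variation is strictly increasing on $[t,T]$. It is a martingale if $r<\infty$.

In state $z$, options with maturity $u$ and strike $K$ trade at

$$\mathrm{Put}_{u,K}(z)=\mathbb E_z[(K-S_u)^+],\qquad \mathrm{Call}_{u,K}(z)=\mathbb E_z[(S_u-K)^+].$$

Put prices are continuous in $z$. By parity, so are call prices if $r<\infty$.

### 2.2 Barrier Claims & Static Portfolios

Let $\tau$ be the first time that $S\in\partial$, capped at $T$. The *exit state* $Z=(\tau,S_\tau,Y_\tau)$ lies in $\mathcal E=\mathcal E_0\cup\mathcal E_T$, where

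$$\mathcal E_0=[0,T)\times\partial\times E,\qquad \mathcal E_T=\{T\}\times\big([l,r]\cap(0,\infty)\big)\times E.$$

We denote the $Q$-law of $Z$ by $\mu^*$, and its restrictions to these two sets by $\mu^*_0$ and $\mu^*_T$.

**Definition 2.2.** A *barrier claim* is $G^e=h(Z)$, where $h:\mathcal E\to\mathbb R$ is bounded, is continuous on $\mathcal E_0$, and on $\mathcal E_T$ is a function of $s$ alone with finitely many discontinuities.

The two parts of $h$ need not match at $t=T$. The definition therefore includes no-touch options and up-and-out calls, as well as rebates and knock-in puts. A down-and-out call becomes a barrier claim after one share is subtracted.

**Definition 2.3.** An *outer option* is a put with strike in $(0,l]$, or a call with strike in $[r,\infty)$, maturing no later than $T$. The space $\mathcal S$ of *static portfolios* consists of the finite linear combinations of constants, price functions of outer options, and price functions of puts maturing at $T$, all restricted to $\mathcal E$.

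An outer option that matures before $\tau$ pays nothing, and its price function vanishes at $Z$. So $\pi\in\mathcal S$ yields exactly $\pi(Z)$ when it is unwound at $\tau$. By the strong Markov property, its initial cost is $\mu^*(\pi)=\int\pi\,\mathrm d\mu^*$. Every $\pi\in\mathcal S$ is bounded and continuous.

### 2.3 Recovering the Exit Law

We define

$$\mathcal GF(z)=\mathbb E_z\int_t^TF(u,S_u,Y_u)\,\mathrm du .$$

The first step shows that a measure on the barrier is determined by the occupation measure it produces beyond the barrier. The proof replaces the knock-out by killing at a high rate, as in Linetsky's step options [15].

**Lemma 2.4.** *Under Assumption 2.1, let $m$ be a finite signed measure on $\mathcal E_0$. If $\int\mathcal GF\,\mathrm dm=0$ for every bounded Borel $F$ that vanishes for $s\notin D$, then $m=0$.*

*Proof.* Let $R$ be bounded and continuous on $[0,T]\times(0,\infty)\times E$, and write $R_u=R(u,S_u,Y_u)$. Set

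$$A_u=\int_0^u\mathbf 1_D(S_a)\,\mathrm da,\qquad J_u=\int_u^Tne^{-n(A_a-A_u)}R_a\,\mathrm dA_a,\qquad V_n(z)=\mathbb E_z[J_t].$$

Then $|J|\le\sup|R|$, and differentiation gives $J_t=\int_t^Tn(R_u-J_u)\,\mathrm dA_u$. By the Markov property,

$$V_n=\mathcal G\big[n\mathbf 1_D(R-V_n)\big],$$

so $\int V_n\,\mathrm dm=0$.

Let $z\in\mathcal E_0$. Under $Q_z$, the stock is a Brownian motion started on the barrier and run on a continuous, strictly increasing clock. It therefore visits the open set $D$ immediately, and $A_u>0=A_t$ for all $u>t$. The sub-probability measure $ne^{-nA}\,\mathrm dA$ gives $[t,u]$ the mass $1-e^{-nA_u}\to1$. Hence $V_n(z)\to R(z)$, and $\int R\,\mathrm dm=0$ by bounded convergence. □

Vanilla options supply only those $F$ that do not depend on $y$. The rest of the work is to recover the others.

## 3 The Heston Model with Local Volatility

We take $E=[0,\infty)$ and consider

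$$\mathrm dS_t=\sigma(t,S_t)S_t\sqrt{Y_t}\,\mathrm dW_t,\qquad \mathrm dY_t=\big(b(t)-\kappa(t)Y_t\big)\,\mathrm dt+\eta(t)\sqrt{Y_t}\,\mathrm dB_t .\tag{3.1}$$

Here $\mathrm dW=\nu(t)\,\mathrm dB+\sqrt{1-\nu(t)^2}\,\mathrm dB'$, with independent Brownian motions $B$ and $B'$. Constant coefficients and $\sigma\equiv1$ give the model of [12].

**Assumption 3.1.** The functions $b,\kappa,\eta,\nu,\sigma$ are bounded and Borel, with $b>0$ and $|\nu|<1$. Moreover, $\sigma$ is bounded away from zero and is Lipschitz in $\log s$, uniformly in $t$.

### 3.1 Super-Replication at the Model Price

**Theorem 3.2.** *In the model (3.1), under Assumption 3.1, let $h(Z)$ be a barrier claim and let $\varepsilon>0$. There exist static portfolios $\pi_-,\pi_+\in\mathcal S$ such that*

$$\pi_-\le h\le\pi_+\ \text{ everywhere on }\mathcal E,\qquad \mu^*(\pi_+)-\mu^*(\pi_-)\le\varepsilon .$$

**Remark 3.3.** The inequalities hold for every hitting time and every level of variance. The hedge thus works along any continuous stock path, provided that options are quoted by (3.1), for some value of $y$, when the barrier is reached.

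By continuity, the proof needs only strikes and maturities from dense sets containing the barriers and $T$. As such options are added one at a time, the cost of the cheapest super-hedge decreases to the model price.

The proof uses two lemmas, which are proved in Section 3.2. The first collects properties of the model, and the second is the main point.

**Lemma 3.4.** *Assumption 3.1 implies Assumption 2.1, that $S$ is a martingale, and the following.*

(a) *Under each $Q_z$, $Y_u>0$ for almost every $u\in[t,T]$. For each $\delta>0$ there are $\delta',C>0$ with $\mathbb E_z[e^{\delta'Y_u}]\le Ce^{\delta y}$ for all $z$ and $u$.*

(b) *For $K,\delta>0$, $\mathrm{Put}_{T,K}(t,s,y)\to K$ as $y\to\infty$, uniformly in $t\le T-\delta$ and $s\in\partial$.*

(c) *The $Q$-law of $S_T$ has no atoms.*

**Lemma 3.5.** *Under Assumption 3.1, let $\mu$ be a finite positive measure on $\mathcal E_0$. If $\mu(\pi)=\mu_0^*(\pi)$ for every outer option $\pi$ maturing before $T$, then $\mu=\mu_0^*$.*

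*Proof of Theorem 3.2.* For bounded $f:\mathcal E\to\mathbb R$, define

$$\Pi(f)=\inf\{\mu^*(\pi)\mid\pi\in\mathcal S,\ \pi\ge f\}.$$

It suffices to prove $\Pi(h)=\mu^*(h)$, since the same then holds for $-h$.

The functional $\Pi$ is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\Pi$ with $\Lambda(h)=\Pi(h)$. It is positive, and it agrees with $\mu^*$ on $\mathcal S$. Let $\mu$ be the finite measure that represents $\Lambda$ on $C_c(\mathcal E_0)$, these functions being extended by zero to $\mathcal E_T$.

Choose an increasing sequence $\chi_j\in C_c(\mathcal E_0)$, with values in $[0,1]$, such that $\chi_j=1$ on $\{t\le T-1/j,\ y\le j\}$. Then

$$\Lambda'(f)=\lim_j\Lambda\big((1-\chi_j)f\big)$$

defines a positive linear functional, which vanishes on functions with compact support in $\mathcal E_0$. For bounded $f$ that is continuous on $\mathcal E_0$,

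$$\Lambda(f)=\mu(f)+\Lambda'(f).\tag{3.2}$$

*Step 1: no mass escapes to infinite variance before $T$.* By Lemma 3.4(b), for $K,\delta>0$,

$$K\,\Lambda'(\mathbf 1_{\{t\le T-\delta\}})\le\Lambda'(\mathrm{Put}_{T,K})\le\Lambda(\mathrm{Put}_{T,K})=\mathbb E[(K-S_T)^+]\le K\,Q(S_T<K).$$

Dividing by $K$ and letting $K\downarrow0$ gives $\Lambda'(\mathbf 1_{\{t\le T-\delta\}})=0$.

*Step 2: the part on the barrier.* An outer option with maturity $u<T$ vanishes on $\{t\ge u\}$, so $\Lambda'$ annihilates it. By (3.2) and Lemma 3.5, $\mu=\mu_0^*$. Consequently $\Lambda'=\mu_T^*$ on $\mathcal S$.

*Step 3: the part at maturity.* Let $\pi_0=\mathrm{Put}_{T,l}+\mathrm{Call}_{T,r}$, omitting the term of an absent barrier. It vanishes on $\mathcal E_T$, so $\Lambda'(\pi_0)=0$. As $S$ is a martingale,

$$\big|\mathrm{Put}_{T,K}(z)-(K-s)^+\big|\le\mathbb E_z|S_T-s|\le2\pi_0(z),\qquad z\in\mathcal E .$$

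Thus $\Lambda'$ and $\mu_T^*$ agree on constants and on the functions $(K-s)^+$. They therefore agree on all continuous, piecewise linear functions of $s$ that are constant for large $s$.

By Lemma 3.4(c), there are two such functions with $g_-\le h\le g_+$ on $\mathcal E$ and with $\mu_T^*(g_+-g_-)$ as small as we like. Indeed, take $g_\pm=\pm\sup|h|$ at the barriers, at the discontinuities of the terminal payoff, and outside a large compact interval. Away from small neighborhoods of these sets, take them uniformly close to the terminal payoff. Positivity now gives $\Lambda'(h)=\mu_T^*(h)$.

By (3.2), $\Pi(h)=\mu_0^*(h)+\mu_T^*(h)=\mu^*(h)$. □

### 3.2 Proofs of Lemma 3.4 and Lemma 3.5

*Proof of Lemma 3.4.* The equation for $Y$ has a unique nonnegative strong solution by the Yamada–Watanabe theorem [18, Chapter IX]. Given $Y$, the equation for $X=\log S$ is Lipschitz. The martingale problem is therefore well posed, which gives the strong Markov property.

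The coefficients are continuous in space and grow at most linearly. So if $z_n\to z$, the laws $Q_{z_n}$ are tight and every limit solves the martingale problem from $z$; see [19]. This gives weak continuity. The martingale property follows from Lemma A.1, and the strict increase of $\langle S\rangle$ from (a).

(a) Let $\ell^a$ be the local time of $Y$ at level $a$ over $[t,T]$. The occupation formula gives $\int_0^\infty\ell^a\,\mathrm da/a\le\int_t^T\eta^2\,\mathrm du<\infty$, so $\ell^0=0$ by right-continuity. Tanaka's formula gives $\ell^0=2\int_t^Tb\,\mathbf 1_{\{Y=0\}}\,\mathrm du$, which proves the first claim. For the second, let $\gamma(u)=\min(\delta,1)e^{-cu}$. For large $c$, Itô's formula shows that $\exp(\gamma(u)Y_u-cu)$ is a supermartingale.

(b) Until $Y$ leaves $[y/2,3y/2]$, its drift and its variance rate are $O(y)$. By Doob's inequality, there is a fixed $\delta_0\in(0,\delta]$ such that it leaves before $t+\delta_0$ with probability $O(1/y)$. So $\langle X\rangle_T\ge cy$ with probability tending to one, for some $c>0$. Now $X_T-X_t=\beta_{\langle X\rangle_T}-\frac12\langle X\rangle_T$ for a Brownian motion $\beta$. Hence $S_T\to0$ in probability, uniformly.

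(c) Let $X^a$ be the solution with $B'_u$ replaced by $B'_u+au$. For $a>a'$, the difference $\Delta=X^a-X^{a'}$ satisfies

$$\mathrm d\Delta=\Delta\,\mathrm dN+(a-a')\,\sigma(u,e^{X^a})\sqrt{(1-\nu^2)Y}\,\mathrm du,\qquad\Delta_0=0,$$

for a continuous semimartingale $N$. Variation of constants and (a) give $\Delta_T>0$. For fixed $x$, the uncountably many events $\{X_T^a=x\}$ are thus pairwise disjoint up to null sets. By the Cameron–Martin theorem, they are either all null or all of positive probability. So they are all null. □

*Proof of Lemma 3.5.* For $k\ge0$, define a positive measure $m_k$ on $(0,T)\times D$ by

$$\int f\,\mathrm dm_k=\int\mathcal G[f\,y^k]\,\mathrm d\mu,\qquad f=f(u,s)\ge0,$$

where $f$ is extended by zero. A priori it may be infinite. Define $m_k^*$ in the same way from $\mu_0^*$. By the strong Markov property and Lemma A.1,

$$\int(1+s)\,\mathrm dm_k^*\le\mathbb E\int_0^T(1+S_u)Y_u^k\,\mathrm du<\infty.\tag{3.3}$$

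We prove by induction that $m_k=m_k^*$. For $k=0$, differentiate the hypothesis twice in the strike, in the sense of distributions.

Suppose that $m_j=m_j^*$ for $j\le k$. Take nonnegative $\chi\in C_c^\infty(0,T)$ and $\psi\in C_c^\infty(D)$, and set

$$\phi(u,s)=\chi(u)\int_{S_0}^s(s-K)\psi(K)\,\mathrm dK .$$

Then $\phi$ vanishes for $s$ near $[l,r]$, $\phi_{ss}=\chi\psi$, and $|\phi|+|\phi_u|+|s\phi_s|\le C(1+s)$. If $\mathcal L$ is the generator of (3.1), then

$$(\partial_u+\mathcal L)(\phi y^k)=\tfrac12\sigma^2s^2\chi\psi\,y^{k+1}+f_1y^k+f_2y^{k-1},\tag{3.4}$$

where

$$f_1=\phi_u+k\nu\eta\sigma s\phi_s-k\kappa\phi,\qquad f_2=k\big(b+\tfrac12(k-1)\eta^2\big)\phi .$$

The last term of (3.4) is absent when $k=0$.

The function $\phi y^k$ vanishes on $\mathcal E_0$ and at time $T$. So Dynkin's formula (Lemma A.1) gives, for each $z\in\mathcal E_0$,

$$\mathcal G\big[\tfrac12\sigma^2s^2\chi\psi\,y^{k+1}\big](z)=-\mathcal G[f_1y^k](z)-\mathcal G[f_2y^{k-1}](z).\tag{3.5}$$

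The integrand on the left is nonnegative. The terms on the right are absolutely integrable against $\mu$, by (3.3) and the induction hypothesis. Integrating (3.5) against $\mu$ and against $\mu_0^*$ therefore yields

$$\int\sigma^2s^2\chi\psi\,\mathrm dm_{k+1}=\int\sigma^2s^2\chi\psi\,\mathrm dm_{k+1}^*<\infty .$$

As $\chi$ and $\psi$ are arbitrary and $\sigma>0$, we have $m_{k+1}=m_{k+1}^*$.

Now fix a Borel set $H\subset(0,T)\times D$. The two measures on $[0,\infty)$ given by

$$A\mapsto\int\mathcal G[\mathbf 1_{H\times A}]\,\mathrm d\mu\qquad\text{and}\qquad A\mapsto\int\mathcal G[\mathbf 1_{H\times A}]\,\mathrm d\mu_0^*$$

have the same moments. The second has an exponential moment by Lemma 3.4(a), so they coincide. Lemma 2.4, applied to $\mu-\mu_0^*$, completes the proof. □

For $k=0$, (3.5) is the relation of Dupire [9] and Gyöngy [11] between calendar spreads and conditional variance. What makes it possible to iterate is that the correlation enters (3.4) only at order $y^k$, which the previous step has already determined.

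### 3.3 A Comparison to Hedges Held until Maturity

The sale at the barrier cannot be replaced by trading in the stock. By parity, it is enough to consider puts.

**Proposition 3.6.** *In (3.1), let $\sigma\equiv1$, and let the coefficients be constant, with $b,\eta,Y_0>0$ and $|\nu|<1$. Let $G^e$ be a barrier claim that is not almost surely an affine function of $S_\tau$. Then*

$$\inf\ \mathbb E\left[\Big(G^e-c-\sum_i\lambda_i(K_i-S_{T_i})^+-\int_0^T\theta\,\mathrm dS\Big)^2\right]>0 .$$

*The infimum is over all constants $c$, all finite portfolios of puts with $T_i\le T$, and all $\theta$ for which the integral is a square-integrable martingale.*

*Proof.* On $U=(0,T)\times(l,r)\times(0,\infty)$, the generator is locally uniformly parabolic with smooth coefficients. So the value $V$ of the claim is a smooth solution of $V_t+\mathcal LV=0$ there.

The measures $\mathrm dt\,Q(\tau>t,(S_t,Y_t)\in\cdot)$ and $\mathrm dt\,Q(\tau\le t,(S_t,Y_t)\in\cdot)$ solve the forward equation in $U$, so they have smooth densities. By the support theorem both charge every open subset of $U$, and by the strong maximum principle both densities are positive. Hence $q=Q(\tau>t\mid S_t,Y_t)$ lies in $(0,1)$ on $U$.

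Write $B=\nu W+\sqrt{1-\nu^2}\,W^\perp$ and $\eta'=\eta\sqrt{1-\nu^2}$. In the martingale representation of $G^e$, the integrand against $W^\perp$ is $\eta'\sqrt Y\,V_y\mathbf 1_{\{t<\tau\}}$. For a portfolio of puts it is a function of $(t,S_t,Y_t)$, and for $\int\theta\,\mathrm dS$ it is zero. Conditioning on $(S_t,Y_t)$, the infimum is at least

$$\eta'^2\,\mathbb E\int_0^T\mathbf 1_U\,Y\,V_y^2\,q(1-q)\,\mathrm dt .$$

If this is zero, then $V_y\equiv0$, and $V_t+\frac12ys^2V_{ss}=0$ for all $y>0$. Thus $V$ is affine in $s$ and independent of $(t,y)$. Letting $t\uparrow\tau$ shows that $G^e$ is affine in $S_\tau$. □

## 4 Several Factors & Uncertain Parameters

In other models, the analog of (3.4) contains several new terms at each step. They can still be separated when the term structure of volatility is irregular. We consider generators

$$\mathcal L=\tfrac12\zeta(t)^2\sigma(t,s)^2s^2v(y)\,\partial_{ss}+\zeta(t)\sigma(t,s)\,s\,\partial_s\Gamma+L .\tag{4.1}$$

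Here $L$ is the generator of $Y$, and $\Gamma$ is a first-order operator in $y$ that describes the correlation. We assume that:

- $v$ and the coefficients of $L$ and $\Gamma$ are smooth functions of $y$ alone;
- $v(Y_u)>0$ for almost every $u\in[t,T]$, under each $Q_z$;
- $\sigma$ is positive and smooth, with all $\partial_t^i(s\partial_s)^j\sigma$ bounded;
- $\zeta$ is positive and continuous.

In Bergomi's models [3], $\zeta^2$ is the initial forward variance curve.

We call $\zeta$ *nowhere smooth* if it is $C^\infty$ on no open interval. For each finite $k$, this property is generic in $C^k[0,T]$. An example is $\exp(\varepsilon\beta)$, where $\beta$ is a $k$-times integrated Brownian path.

### 4.1 Approximate Replication

**Definition 4.1.** The *observation space* $\mathcal O$ is the smallest linear space of functions of $y$ that contains $1$ and is stable under $L$, $\Gamma$ and multiplication by $v$.

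**Assumption 4.2.** There are continuous functions $w,w'\ge1$ on $E$, where $w$ has compact sublevel sets, such that:

(i) For all $z\in\mathcal E_0$, $u\le T$ and $f\in\mathcal O$,

$$\mathbb E_z\Big[\sup_{a\le T}(1+S_a)\mathbf 1_D(S_a)|f(Y_a)|\Big]\le C_f\,w(y),\qquad\mathbb E_z[w'(Y_u)]\le Cw(y).$$

(ii) If $\vartheta$ is a signed measure on $E\cap\{v>0\}$ with $\int w'\,\mathrm d|\vartheta|<\infty$, and every $f\in\mathcal O$ is integrable with $\int f\,\mathrm d\vartheta=0$, then $\vartheta=0$.

Condition (ii) is an observability condition. The idea that a generic input reveals everything that the observation space can distinguish is due to Sussmann [20], for finite-dimensional control systems. Here $\zeta$ plays the role of the input.

**Theorem 4.3.** *In the model (4.1), under Assumptions 2.1 and 4.2, suppose that $\zeta$ is nowhere smooth.*

(a) *Let $R$ be bounded and continuous on $\mathcal E_0$, and tend to zero as $t\uparrow T$, locally uniformly in $y$. For every $\varepsilon>0$, there is a finite portfolio $\pi$ of outer options with $|\pi-R|\le\varepsilon w$ on $\mathcal E_0$.*

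(b) *Let $1\le p<\infty$, and let $\gamma$ be any probability measure on $\mathcal E$ with $\int_{\mathcal E_0}w^p\,\mathrm d\gamma<\infty$. Then every barrier claim lies in the $L^p(\gamma)$-closure of $\mathcal S$.*

For instance, consider a down-and-out call with strike $K\ge l$. One share, one put and a debt of $K$ match its terminal payoff. Part (a) cancels the value of this position at the barrier, up to $\varepsilon w$.

*Proof.* The function $R/w$ lies in $C_0(\mathcal E_0)$, and so does $\pi/w$ for each outer option $\pi$ maturing before $T$. Let $m$ be a signed measure on $\mathcal E_0$, with $\int w\,\mathrm d|m|<\infty$, that annihilates these options. By the Hahn–Banach and Riesz theorems, (a) follows if we show that $m=0$.

Let $\Phi$ be the space of smooth functions $\phi(u,s)$ that vanish for $s$ in a neighborhood of $[l,r]$ and satisfy $|\partial_u^i(s\partial_s)^j\phi|\le C_{ij}(1+s)$ for all $i,j$. It is stable under $\partial_u$, $\sigma s\partial_s$ and $\sigma^2s^2\partial_{ss}$. For $\phi\in\Phi$ and $f\in\mathcal O$, define

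$$M[\phi,f](u)=\int\mathbb E_z\big[\phi(u,S_u)f(Y_u)\big]\,m(\mathrm dz),\qquad 0<u<T .$$

The integrand is zero for $u\le t$. Assumption 4.2(i) shows that these functions are continuous, and justifies Dynkin's formula. We obtain

$$M[\phi,f]'=\tfrac12\zeta^2M[\sigma^2s^2\phi_{ss},vf]+\zeta M[\sigma s\phi_s,\Gamma f]+M[\phi,Lf]+M[\phi_u,f].\tag{4.2}$$

Induction on the order of differentiability in (4.2) gives, for any open interval $I$,

$$\zeta\in C^k(I)\ \Longrightarrow\ M[\phi,f]\in C^{k+1}(I)\ \text{ for all }\phi\in\Phi,\ f\in\mathcal O.\tag{4.3}$$

Let $\mathcal N$ be the space of those $f\in\mathcal O$ for which the signed measure $\int\mathbb E_z[f(Y_u);S_u\in\cdot\,]\,m(\mathrm dz)$ vanishes on $D$ for every $u\in(0,T)$. By hypothesis, $1\in\mathcal N$. For $f\in\mathcal N$ and $\phi\in\Phi$, equation (4.2) becomes

$$\alpha_2\zeta^2+\alpha_1\zeta+\alpha_0=0,$$

where $\alpha_2=\frac12M[\sigma^2s^2\phi_{ss},vf]$, $\alpha_1=M[\sigma s\phi_s,\Gamma f]$ and $\alpha_0=M[\phi,Lf]$.

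We claim that all three coefficients vanish. Suppose that $2\alpha_2\zeta+\alpha_1\ne0$ at some time. By continuity and the implicit function theorem, $\zeta$ is then a smooth function of $(\alpha_0,\alpha_1,\alpha_2)$ on an interval $I$. By (4.3), $\zeta\in C^k(I)$ implies $\zeta\in C^{k+1}(I)$. So $\zeta\in C^\infty(I)$, a contradiction.

Thus $2\alpha_2\zeta+\alpha_1\equiv0$. If $\alpha_2\ne0$ somewhere, then $\zeta=-\alpha_1/(2\alpha_2)$ on an interval, and the same contradiction follows. Therefore $\alpha_2\equiv\alpha_1\equiv\alpha_0\equiv0$.

Each $\psi\in C_c^\infty(D)$ belongs to $\Phi$. It can also be written as $\sigma s\phi_s$, and as $\sigma^2s^2\phi_{ss}$, with $\phi\in\Phi$: divide by the coefficient and integrate from $S_0$. Hence $Lf$, $\Gamma f$ and $vf$ all lie in $\mathcal N$. It follows that $\mathcal N=\mathcal O$.

For a Borel set $H\subset(0,T)\times D$, the signed measure $A\mapsto\int\mathcal G[\mathbf 1_{H\times A}]\,\mathrm dm$ is carried by $\{v>0\}$, integrates $w'$, and annihilates $\mathcal O$. By Assumption 4.2(ii), it is zero. Lemma 2.4 gives $m=0$, which proves (a).

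For (b), first choose a combination $\pi_1$ of cash and puts maturing at $T$ that approximates $h$ in $L^p(\gamma)$ on $\mathcal E_T$. Then approximate $h-\pi_1$ in $L^p(\gamma)$ on $\mathcal E_0$ by some $R\in C_c(\mathcal E_0)$, and apply (a). The outer options added in the last step vanish on $\mathcal E_T$. □

### 4.2 Applications

**Proposition 4.4.** *Let $\zeta$ and $\sigma$ be as in (4.1), with $\sigma$ bounded away from zero, and let $\delta>0$. Assumptions 2.1 and 4.2 hold in the following cases, where correlations are constant in time.*

(a) *One-factor models $\mathrm dY=b(Y)\,\mathrm dt+a(Y)\,\mathrm dB$, with $w=e^{\delta|y|}$. Here $a,b,v$ are smooth with bounded derivatives, $a$ and $v$ are bounded, and $v$ is strictly monotone and bounded away from zero.*

(b) *Multi-factor Heston models, with $w=e^{\delta|y|}$. Here $v=\sum_iy_i$, and the factors are independent square-root processes with $b_i>0$ and distinct $\kappa_i$.*

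(c) *Bergomi models with $r=\infty$, with $w=e^{\delta|y|^2}$. Here $v=e^{\omega\cdot y}$ with all $\omega_i\ne0$, and the factors are jointly Gaussian Ornstein–Uhlenbeck processes with distinct rates $\kappa_i>0$.*

(d) *The Heston model with uncertain parameters, with $w=e^{\delta y}$. The factor is $(y,b,\kappa,\eta,\nu)$, where $v=y$ and the last four components are constant in time and range over a compact set $\Theta\subset(0,\infty)^3\times[-1,1]$.*

In case (d), if $\zeta$ is nowhere smooth, Theorem 4.3(a) gives a single portfolio that works whichever parameters in $\Theta$ the market uses at the hitting time.

*Proof.* Assumption 2.1 and the positivity of $v(Y)$ follow as in Lemma 3.4. In (a), (b) and (d), the elements of $\mathcal O$ have polynomial growth, so the first bound in Assumption 4.2(i) follows from Lemma A.1. For the second we take $w'=1$ in (a), and $w'=e^{\delta'|y|}$ in (b) and (d), using Lemma 3.4(a). In (c), the elements of $\mathcal O$ grow at most exponentially and $D$ is bounded. Gaussian estimates then give both bounds, with $w'=e^{\delta'|y|^2}$ for small $\delta'$.

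It remains to verify observability.

(a) The space $\mathcal O$ contains all polynomials in the bounded injective function $v$.

(b) On the highest-degree part of a polynomial, $L$ acts as the derivation $N=-\sum_i\kappa_iy_i\partial_i$. The span of the highest-degree parts of elements of $\mathcal O$ is therefore stable under $N$ and under multiplication by $v$. By taking commutators, it is stable under multiplication by each $N^jv$. These functions span all linear forms, because the $\kappa_i$ are distinct. Induction on the degree shows that $\mathcal O$ contains all polynomials. These determine signed measures with an exponential moment.

(c) Let $P_t$ be the semigroup of $Y$, and let $\mathsf K=\mathrm{diag}(\kappa_i)$. Then

$$P_{t_1}vP_{t_2}v\cdots P_{t_d}v=c(\mathbf t)\,e^{x(\mathbf t)\cdot y},\qquad x(\mathbf t)=\sum_{i=1}^de^{-\mathsf Ks_i}\omega,\qquad s_i=t_1+\dots+t_i,$$

where $c$ is entire and has no zeros. The derivatives of this expression at $\mathbf t=0$ are the functions $L^{j_1}v\cdots L^{j_d}v\in\mathcal O$.

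So if $\vartheta$ annihilates $\mathcal O$, its entire Laplace transform $\hat\vartheta$ satisfies $\hat\vartheta(x(\mathbf t))\equiv0$. The Jacobian matrix $(-\kappa_j\omega_je^{-\kappa_js_i})_{i,j}$ is invertible when the $s_i$ are distinct. Hence $\hat\vartheta$ vanishes on an open subset of $\mathbb R^d$, and $\vartheta=0$.

(d) The operators that preserve $\mathcal O$ form an algebra. It contains multiplication by $y$, as well as $\Gamma=\nu\eta y\partial_y$ and $L=\frac12\eta^2y\partial_{yy}+(b-\kappa y)\partial_y$. It therefore contains

$$N=[L,y]=\eta^2y\partial_y+b-\kappa y,\qquad[N,y]=\eta^2y,\qquad[\Gamma,y]=\nu\eta y .$$

A direct calculation gives $[L,N]=\eta^2L+\kappa^2y-\kappa b$. So the algebra contains multiplication by

$$f=y[L,N]-(\eta^2y)L=\kappa^2y^2-\kappa by,$$

and also by

$$y[N,f]-\eta^2yf=\eta^2\kappa^2y^3,\qquad y[N,f]-2\eta^2yf=\eta^2\kappa b\,y^2 .$$

Thus, for each monomial $q$ in $(\eta^2,\nu\eta,\eta^2\kappa^2,\eta^2\kappa b)$, we have $q\,y^n\in\mathcal O$ for all large $n$. Since $\vartheta$ has an exponential moment and is carried by $\{y>0\}$, the $y$-marginal of $q\vartheta$ is zero. The four functions separate the points of $\Theta$, so $\vartheta=0$ by the Stone–Weierstrass theorem. □

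### 4.3 A Simple Example

The hypothesis on $\zeta$ cannot be omitted from Theorem 4.3(a). Let the factor be $(\varphi,j)$, where the angle $\varphi$ rotates on the unit circle with constant velocity $j\in\{-1,1\}$. Take

$$v=3+\cos\varphi+\sin2\varphi,\qquad L=j\,\partial_\varphi,\qquad\Gamma=0,\qquad\zeta=\sigma=1 .$$

As $L$ is a derivation, $\mathcal O$ contains the algebra generated by the functions $L^nv$. These separate points, because $v$ is analytic and is invariant under no reflection or nontrivial rotation. So Assumption 4.2 holds with $w=w'=1$.

However, when $\varphi$ is uniformly distributed, the law of $\int_0^uv(\varphi+ja)\,\mathrm da$ does not depend on $j$. Every vanilla price therefore has the same $\varphi$-average for $j=1$ and for $j=-1$. The rebate $R=(T-t)j$ cannot be approximated.

## 5 Indifference Prices under Convex Risk Measures

We return to (1.1), now allowing the options to be sold at $\tau$. Let $P\sim Q$ be the historical measure, and let $\mathcal C\subset L^\infty$ be any nonempty set of gains from trading the stock. For a convex risk measure $\rho$ on $L^\infty$, the hedged risk of a liability $X\in L^\infty$ is

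$$\mathcal U(X)=\inf_{V\in\mathcal C,\ \pi\in\mathcal S}\rho\big(V+\pi(Z)-\mu^*(\pi)-X\big).$$

**Corollary 5.1.** *Suppose that one of the following holds:*

(a) *the hypotheses of Theorem 3.2; or*

(b) *the hypotheses of Theorem 4.3, with $\rho$ continuous in the $L^p(P)$ norm for some $1\le p<\infty$, and $w(Y_\tau)\in L^p(P)\cap L^p(Q)$.*

*Then, for every barrier claim $G^e$ and every $X\in L^\infty$,*

$$\mathcal U(X+G^e)=\mathcal U(X)+\mathbb E^Q[G^e].$$

*Proof.* In case (a), add $\pi_+$ to any hedge of $X$. Monotonicity and translation invariance give $\mathcal U(X+G^e)\le\mathcal U(X)+\mathbb E^Q[G^e]+\varepsilon$.

In case (b), apply Theorem 4.3(b) to the law of $Z$ under $(P+Q)/2$. Adding the approximating portfolios to any hedge of $X$ and passing to the limit gives the same inequality.

In both cases, the reverse inequality follows on replacing $(X,G^e)$ by $(X+G^e,-G^e)$. □

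So whenever $\mathcal U(0)$ is finite, the indifference price $\mathcal U(G^e)-\mathcal U(0)$ is the model price. It depends neither on $\rho$ nor on $P$. The continuity required in (b) holds for the shortfall risk with power loss studied in [13].

## 6 Conclusions

In the models treated here, the volatility risk of a barrier option can be made arbitrarily small by vanilla options that are traded only twice: at the start and at the exit time. For the Heston model with a local volatility factor, this holds in the sense of super-replication, and for every correlation in $(-1,1)$. For observable factor models it holds in a weighted sense, when the term structure is nowhere smooth.

The arguments are qualitative. They do not bound the number of options or the size of the positions, and they do not decide when an exact hedge exists. With position limits or bid-ask spreads, a risk measure is still needed. It also remains open whether standard barrier options can be approximately replicated in correlated models outside the class (3.1) when the term structure is smooth.

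## A Moment Bounds

**Lemma A.1.** *Let $S$ be a positive local martingale and $X=\log S$. Suppose that $(X,Y)$ is a diffusion whose drift and covariance are bounded by $C(1+|y|)$. For each $k\ge0$, and for $s$ in a compact subset of $(0,\infty)$,*

$$\mathbb E_z\Big[\sup_{u\le T}(1+S_u)(1+|Y_u|)^k\Big]\le C_k(1+|y|)^{k+2}.$$

*In particular, Dynkin's formula holds for every $f\in C^{1,2}$ with $|f|+|(\partial_u+\mathcal L)f|\le C(1+s)(1+|y|)^k$.*

*Proof.* Let $\varrho=(1+x^2+|y|^2)^{1/2}$ and $\Psi=(1+s)\varrho^{k+2}$, where $x=\log s$. Since $\mathcal Ls=0$, we have $\mathcal L(sF)=s\tilde{\mathcal L}F$. The operator $\tilde{\mathcal L}$ differs from $\mathcal L$ by a drift that is bounded by $C(1+|y|)$. Hence $\mathcal L\Psi\le C\Psi$, and $e^{-Cu}\Psi(S_u,Y_u)$ is a nonnegative supermartingale.

The function $U=(1+s)\varrho^k\ge1$ satisfies $U(1+\log U)^2\le C\Psi$. The maximal inequality therefore gives

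$$Q_z\Big(\sup_uU(S_u,Y_u)>a\Big)\le\frac{C\,\Psi(s,y)}{a(1+\log a)^2},\qquad a\ge1 .$$

Integration in $a$ proves the bound. The local martingale in Itô's formula for $f$ is then dominated by an integrable random variable, so it is a martingale. □

## References

[1] J. Akahori, F. Barsotti, and Y. Imamura. Asymptotic static hedge via symmetrization. arXiv:1801.04045, 2018.

[2] L. Andersen, J. Andreasen, and D. Eliezer. Static replication of barrier options: some general results. *Journal of Computational Finance*, 5(4), 2002.

[3] L. Bergomi. Smile dynamics II. *Risk*, October 2005.

[4] J. Bowie and P. Carr. Static simplicity. *Risk*, 7:45–49, 1994.

[5] P. Carr and R. Lee. Put-call symmetry: extensions and applications. *Mathematical Finance*, 19(4):523–560, 2009.

[6] P. Carr, R. Lee, and M. Lorig. Robust replication of barrier-style claims on price and volatility. arXiv:1508.00632, 2015.

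[7] P. Carr and S. Nadtochiy. Static hedging under time-homogeneous diffusions. *SIAM Journal on Financial Mathematics*, 2:794–838, 2011.

[8] E. Derman, D. Ergener, and I. Kani. Static options replication. *Journal of Derivatives*, 2(4):78–95, 1995.

[9] B. Dupire. Pricing with a smile. *Risk*, 7(1):18–20, 1994.

[10] J. Fink. An examination of the effectiveness of static hedging in the presence of stochastic volatility. *Journal of Futures Markets*, 23(9):859–890, 2003.

[11] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71:501–516, 1986.

[12] S. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Review of Financial Studies*, 6(2):327–343, 1993.

[13] A. İlhan, M. Jonsson, and R. Sircar. Optimal static-dynamic hedges for exotic options under convex risk measures. *Stochastic Processes and their Applications*, 119(10):3608–3632, 2009.

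[14] A. İlhan and R. Sircar. Optimal static-dynamic hedges for barrier options. *Mathematical Finance*, 16:359–385, 2006.

[15] V. Linetsky. Step options. *Mathematical Finance*, 9(1):55–96, 1999.

[16] J. Maruhn and E. Sachs. Robust static hedging of barrier options in stochastic volatility models. *Mathematical Methods of Operations Research*, 70:405–433, 2009.

[17] M. Nalholm and R. Poulsen. Static hedging of barrier options under general asset dynamics: unification and application. *Journal of Derivatives*, 13(4):46–60, 2006.

[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[19] D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[20] H. Sussmann. Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12:371–393, 1979.
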